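# Classification of strongly mixing Markov arrays under block noise: A multi-level districted network is within a constant factor of every classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A districted neural network classifies an array by combining the opinions of small networks that each see one region. Chen, Xue and Tokuda compared such a network with a single neuron under spatially concentrated noise. They conjectured that its advantage extends to general networks and problems, and they asked what happens with many levels. This paper compares multi-level districted networks with all classifiers.

The two classes may be any known finite-range Markov random fields that are strongly spatially mixing and have conditional probabilities bounded away from zero. An adversary with a budget overwrites rectangular blocks of mixed sizes and arbitrary prices. The block shapes must be nested and not exponentially thin, which allows squares of all sizes. Suppose that some classifier has error $R$ at budget $b$. We prove that a districted network with logarithmically many levels has error at most $R+\varepsilon$ at budget $b/C_\varepsilon$, and that another has error at most $R^{1/C}$ at budget $b/C$. The constants do not depend on the array size, the block sizes or the prices. Under the same assumptions, an explicit convex program determines the best achievable stability up to constant factors in the budget and the error exponent.

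*Keywords:* Neural network; Stability; Concentrated noise; Adversarial patch; Markov random field; Pattern classification

## 1. Introduction

### 1.1. Problem definition

An image or a sequence is an array of $N$ cells, and it must receive a class label after some blocks of cells have been corrupted. An *undistricted* network reads the whole array at once. A *districted* network forms a bounded opinion in each region and then assembles the opinions, so that a corrupted block has limited influence.

Chen, Xue, and Tokuda (2010) analyzed binary cells with a common bias and noise blocks of one size. In that model their two networks reduce to the popular vote and the Electoral College. Their Section 3.5 conjectures that districting remains preferable for more complicated networks and problems. Their Section 5 proposes the study of recursively districted networks.

A large enough undistricted network can imitate any classifier, including a districted one. The general question is therefore whether districting loses anything against *the best classifier of any kind*.

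We show that it loses at most a constant factor in the amount of noise tolerated. This holds for any two strongly mixing Markov fields with conditional probabilities bounded below, and for nested block shapes that are not exponentially thin. The fields need not be homogeneous, and they may differ only in their correlations. Write $R_u(b)$ and $R_d(b)$ for the least errors of arbitrary classifiers and of districted networks at noise budget $b$. Theorem 3 states that

$$R_d(b/C_\varepsilon)\le R_u(b)+\varepsilon\qquad\text{and}\qquad R_d(b/C)\le R_u(b)^{1/C}.$$

The main difficulty is the number of scales. The network saturates its sums at up to about $\log N$ scales, and each saturation can discard information. Bounding these losses separately gives a factor that grows with $N$. We instead prove a packing inequality across all scales that every stable classifier must obey. We then show that the same inequality suffices to build a districted network.

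### 1.2. Relation with previous work

The comparison of regional and national voting is due to Chen and Tokuda (2005). Certified defenses against adversarial patches use the same principle of bounded local evidence (Levine & Feizi, 2020; Xiang et al., 2021; Zhang et al., 2020). These works analyze particular classifiers.

Optimality is better understood when the corruption has no spatial structure. Huber (1965) proved that clipped likelihood ratios are minimax for contaminated independent samples; see Vallinayagam, Pensia, and Jog (2026) for recent work on sample complexity. Delgosha, Hassani, and Pedarsani (2021) found an asymptotically optimal classifier for diagonal Gaussian mixtures when individual coordinates are overwritten, with logarithmic slack in the budget. Li, Chakraborty, and Tewari (2026) found the asymptotic detection boundary for homogeneous Markov chains contaminated position by position. Our results concern inhomogeneous dependent fields and blocks of many sizes at once. They hold for every $N$, with no logarithmic loss.

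Several ideas are borrowed. Couplings give lower bounds on adversarial error in Bhagoji, Cullina, and Mittal (2019). Canonne et al. (2019) split a private testing problem into a likelihood part and a coupling part, as Lemma 4 does here. Lemma 1 collects standard arguments (Chazottes et al., 2007; M.-F. Chen, 1998; Dobrushin & Shlosman, 1985). We also use the projections of Hoeffding (1948), the stopping argument of John and Nirenberg (1961), and the energy increment of strong regularity lemmas (Alon et al., 2000). To our knowledge, the packing inequality for stable classifiers and the matching construction are new.

Section 2 sets up the model. Section 3 proves the theorems, Section 4 gives examples, and Section 5 lists open problems.

## 2. Basic model and assumption

### 2.1. Bi-label problem, undistricted and districted networks

Let $V\subset\mathbb Z^2$ be a rectangular grid of $N$ cells, and let $\Sigma$ be a finite alphabet. The two classes are distributions $\mu^-$ and $\mu^+$ on $\Sigma^V$, with expectations $E_-$ and $E_+$.

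Distances $|u-v|$ are in the maximum norm. The box $B(z,k)$ consists of the cells of $V$ within distance $k$ of $z\in\mathbb Z^2$. The $k$-neighborhood of a set $U$ is $U^{+k}$. For a vector $w$, we write $w_U$ for its restriction to $U$ and $\|w\|$ for its Euclidean norm. We write $\operatorname{osc}_vF$ for the largest change in a function $F$ caused by changing only cell $v$. An integer $r\ge1$, the range of the fields, is fixed throughout.

An **undistricted network** is an arbitrary map $\Sigma^V\to\{-,+\}$.

A **districted network** has three parts.

1. Each cell $v$ has a weight $w_v\ge0$ and a feature $\xi_v\in[-1,1]$ that depends only on $B(v,2r)$.
2. The cells of positive weight are divided into *regions* by at most $3+2\log_2N$ nested partitions. Each region $D$ has one neuron, which outputs the sum $Z_D$ of its inputs, clipped to a fixed interval. At the lowest level the inputs are the $w_v\xi_v$ with $v\in D$. At higher levels they are the outputs of the subregions of $D$ one level down.
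3. An assembling neuron adds the top-level outputs and a bias to obtain a *score* $g$. It answers "$+$" when $g$ exceeds a threshold.

Regions need not be connected. The network has $O(N\log N)$ neurons.

### 2.2. Noise definition

A noise model is a list of rectangular shapes $s_i\times t_i$, with sides at most $N$, and prices $p_i>0$. We require two conditions.

1. The shapes are *nested*: both $s_i$ and $t_i$ are nondecreasing in $i$.
2. They are *not exponentially thin*: $s_i\le2^{t_i}$ and $t_i\le2^{s_i}$.

The price of a set of cells is the least total price of blocks covering it. Blocks may lie anywhere, overlap, and extend outside $V$. Noise of budget $b>0$ sees the array, chooses a set of price at most $b$, and overwrites that set arbitrarily.

Fix $b$, and define the *cost* $c(U)=\min\{1,\operatorname{price}(U)/b\}$. Cost is monotone, subadditive and translation invariant. In particular,

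$$c(U^{+k})\le(2k+1)^2c(U).\tag{1}$$

We now replace blocks by a tree of tiles. Round the sides of each shape up to powers of two. Append the smallest square with power-of-two side that can contain $V$ and every shape. Tile the plane with each resulting shape, starting from a corner of $V$. These tilings are nested.

Keep the last tiling. Going backwards through the list, keep a tiling whenever its tile cost is at most half that of the most recently kept one. Number the kept tilings $1,\dots,m$ from finest to coarsest. A **tile** is a rectangle $Q$ of a kept tiling that meets $V$, and $c_Q=c(Q)$.

Tile costs at least double from one level to the next. The single top tile has area at most $4N^2$, so $m\le3+2\log_2N$. Moreover,

$$\text{every }U\subseteq V\text{ is covered by tiles of total cost at most }32\,c(U).\tag{2}$$

Indeed, a block of price $p$ is covered by four rectangles from the tiling of its rounded shape. Each has cost at most $4p/b$ and lies in a kept rectangle of at most twice that cost. If $c(U)=1$, use the top tile.

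### 2.3. Stability criterion

The error of a classifier at budget $b$ is the probability, averaged over the two classes, that some noise of budget $b$ makes its answer wrong. Let $R_u(b)$ and $R_d(b)$ be the least errors of undistricted and districted networks. Both are nondecreasing in $b$, and $R_u\le R_d$.

Put $d(x,y)=c(\{v:x_v\ne y_v\})$, which is a metric. Call a function $f$ **$K$-stable** if $|f(x)-f(y)|\le Kd(x,y)$ for all $x,y$. For $f$ with values in $[0,1]$, put

$$\operatorname{err}(f;\nu)=\tfrac12\big(E_-f+E_\nu(1-f)\big).$$

There is a $1$-stable function $f^*:\Sigma^V\to[0,1]$ with

$$\operatorname{err}(f^*;\mu^+)\le R_u(b).\tag{3}$$

To see this, take an optimal classifier. Let $G^\pm$ be the set of arrays that it labels $\pm$ under every noise of budget $b$. Let $f^*$ be the distance to $G^-$, or $1$ if $G^-$ is empty. Then $f^*=0$ on $G^-$ and $f^*=1$ on $G^+$.

### 2.4. Assumption

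**Basic Assumption.** For some $\gamma>0$ and $\beta\ge1$, each of $\mu^-$ and $\mu^+$ has full support and satisfies the following.

* **(A1)** The law of a cell $v$ given all other cells depends only on $B(v,r)$, and gives each symbol probability at least $\gamma$.
* **(A2)** Let two configurations on a set $U\subseteq V$ differ only at $u$. Then the two conditional laws of the array have a coupling $(X,X')$ with $P(X_v\ne X'_v)\le\beta e^{-|u-v|/\beta}$ for all $v$.

Condition (A2) is strong spatial mixing, stated in terms of couplings. By the Hammersley–Clifford theorem, (A1) implies that $\log\mu^\pm$ is a sum of functions of sets of diameter at most $r$. We say that such a distribution has *range $r$*.

The Basic Assumption and the conditions of Section 2.2 hold from now on. The letter $C$ denotes large constants that depend only on $r,\gamma,\beta$ and may change from line to line.

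**Lemma 1.** *Let $\mu$ be $\mu^-$ or $\mu^+$. There are $k_0$ and $\eta>0$, depending only on $r,\gamma,\beta$, such that the following hold.*

*(a) If two configurations on $U$ differ only within $G$, their conditional laws have a coupling with $P(X_v\ne X_v')\le C\sum_{u\in G}e^{-|u-v|/C}$ for all $v$.*

*(b) For every $F$, $\;Ee^{F-EF}\le\exp\big(C\sum_v(\operatorname{osc}_vF)^2\big)$.*

*(c) For every $F$, $\;\operatorname{Var}F\le\sum_{z\in\mathbb Z^2}E\operatorname{Var}(F\mid\text{cells outside }B(z,k_0))$.*

*(d) Let $\mu'\propto\mu\exp(\sum_v\psi_v)$ have range $r$, where $\psi_v$ depends only on $B(v,r)$ and $|\psi_v|\le\eta$. Then $\mu'$ also satisfies (a).*

**Proof.** For (a), change one cell of $G$ at a time and glue the couplings.

For (b), reveal the cells in order. By (A2), the martingale increment at $u$ ranges over an interval of length at most $\sum_v\beta e^{-|u-v|/\beta}\operatorname{osc}_vF$. Apply Hoeffding's lemma and Young's convolution inequality.

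For (d), let $k\ge r$ and let $\Delta$ be a subset of a box of radius $k$. Consider the law of $\Delta$ given all other cells. Under $\mu$, changing one outside cell moves this law by at most $C_1$ in expected Hamming distance, where $C_1$ does not depend on $k$. Under $\mu'$ the bound is $C_1+1$, provided $\eta$ is small in terms of $k$. Cells farther than $r$ from the box have no effect.

Fix two configurations on $U$ that differ only at $u$, and run the following chain on pairs of arrays extending them. For each $z$, at rate one, resample $B(z,k)\setminus U$ in both arrays from $\mu'$, using a coupling that is optimal for Hamming distance. Put

$$Y=\sum_{v\notin U}e^{|v-u|/k}\,\mathbf 1[X_v\ne X'_v].$$

A disagreement outside $U$ is erased by $(2k+1)^2$ boxes and influences at most $Ck$ others. The disagreement at $u$ influences at most $Ck^2$ boxes. The weights of a cell in a box and of a cell influencing that box differ by a factor at most $e^3$. Hence the drift of $Y$ is at most

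$$-\big((2k+1)^2-Ck\big)Y+Ck^2.$$

Choose $k=k_0$ so that $(2k+1)^2-Ck\ge1$, and then choose $\eta$. A stationary law of the pair couples the two conditional laws and has $EY\le Ck_0^2$. This gives (A2) for $\mu'$ with a new constant, and therefore (a).

For (c), repeat the computation with $\mu'=\mu$, $U=\emptyset$ and unit weights. Expected Hamming distance then contracts by $e^{-t}$ in time $t$. Applied to an eigenfunction, this shows that the reversible resampling chain has spectral gap at least one, which is (c). ∎

### 2.5. Contrasts and admissible weights

Let $\ell=\log(\mu^+/\mu^-)$. The **contrast** of cell $v$ is $\delta_v=\operatorname{osc}_v\ell$.

Turn a fixed reference array into $x$ one cell at a time, in a fixed order. Write the change in $\ell$ at cell $v$ as $\delta_v\chi_v(x)$, with $\chi_v=0$ if $\delta_v=0$. Then $|\chi_v|\le1$, the function $\chi_v$ depends only on $B(v,r)$, and $\ell=\sum_v\delta_v\chi_v+\text{const}$. For $0\le a\le\delta$ define

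$$\mu_a\propto\mu^-\exp\Big(\sum_va_v\chi_v\Big),$$

with expectation $E_a$. Thus $\mu_0=\mu^-$ and $\mu_\delta=\mu^+$. Like $\ell$, each $\chi_v$ is a sum of functions of sets of diameter at most $r$, so $\mu_a$ has range $r$. We do not assume that $\mu_a$ is mixing. Jensen's inequality and Lemma 1(b) give

$$\|\mu_a/\mu^-\|_{L^2(\mu^-)}\le e^{C\|a\|^2}.\tag{4}$$

Call $w\in[0,\infty)^V$ **admissible** if every tile $T$ satisfies the packing inequality

$$\|w_T\|^2+\sum_{Q\subseteq T}\|w_Q\|^2\exp\Big(-\frac{c_Q^2}{\|w_Q\|^2}\Big)\le c_T^2.\tag{5}$$

The sum runs over tiles, and terms with $w_Q=0$ are zero. The function $s^2e^{-1/s^2}$ is increasing and has second derivative $(2+2s^{-2}+4s^{-4})e^{-1/s^2}>0$. Therefore the set $\mathcal W$ of admissible vectors is compact, convex, and closed under decreasing coordinates. The same is true of

$$\mathcal W_\delta=\Big\{w\in\mathcal W:\ \sum_{v\in Q}w_v\delta_v\le c_Q\text{ for every tile }Q\Big\}.$$

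For $L>0$, consider the convex program

$$J(L)=\max_{a\in L\mathcal W_\delta}\Big(\langle a,\delta\rangle-\tfrac12\|a\|^2\Big).\tag{6}$$

The value $J(L)$ is nonnegative and nondecreasing in $L$. The maximizer $a=a_L$ satisfies $a\le\delta$, since lowering a larger coordinate to $\delta_v$ improves the objective. Consequently

$$\|a\|^2\le\langle a,\delta\rangle\le2J(L),\qquad\langle a,\delta-a\rangle\le J(L)\le\langle a,\delta\rangle\le L.\tag{7}$$

## 3. Theorems, conclusions and conjecture

### 3.1. The stability of an arbitrary undistricted network

We first show that stability forces the packing inequality. A sum of many small independent terms has a Gaussian-like tail, and a stable function must cut that tail off. Doing so requires nonlinear terms, and the nonlinear terms at different scales are orthogonal.

**Lemma 2.** *Let $X_v$, for $v\in I\subseteq V$, be independent finite-valued random variables. Suppose that, for every tile $Q$, changing the variables indexed by $Q$ changes $f$ by at most $c_Q$. Let $\sigma_v$ be the standard deviation of $E[f\mid X_v]$, with $\sigma_v=0$ outside $I$. Then $\sigma\in32\,\mathcal W$.*

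**Proof.** Put $f_Q=E[f\mid X_v,\,v\in Q]-Ef$, so that $|f_Q|\le c_Q$. For disjoint subsets $R$ of $Q$, the corresponding $f_R$ are independent and centered, and

$$E\Big(f_Q-\sum_Rf_R\Big)^2=Ef_Q^2-\sum_REf_R^2.\tag{8}$$

Taking single cells gives $\|\sigma_Q\|^2\le Ef_Q^2\le c_Q^2$.

For a tile $Q$ of level $i$ and $k\ge1$, let $\Delta_k(Q)$ be the quantity (8) with $R$ running over the subtiles of level $i-k$. If $k\ge i$, the sum over $R$ is empty. Telescoping over the levels gives, for every tile $T$,

$$\sum_{Q\subseteq T}\Delta_k(Q)\le k\,Ef_T^2\le k\,c_T^2.\tag{9}$$

Fix $Q$ with $\sigma_Q\ne0$. Let $\rho=c_Q/\|\sigma_Q\|\ge1$, and choose $k$ with $32\rho^2\le2^k<64\rho^2$. We claim that

$$\Delta_k(Q)\ge\|\sigma_Q\|^2e^{-912\rho^2}.\tag{10}$$

This is clear if $k\ge i$. Otherwise put $S=\sum_Rf_R/c_Q$. Its summands are bounded by $2^{-k}$, and its variance $s^2$ lies in $[\rho^{-2},1]$. Take $\theta=16/s^2\in[16,16\rho^2]$, so that $2\theta\,2^{-k}\le1$. For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$. Applying this to each summand yields

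$$Ee^{\theta S}\ge e^{\theta^2s^2/4}=e^{4\theta},\qquad Ee^{2\theta S}\le e^{4\theta^2s^2}=e^{64\theta}.$$

By the Paley–Zygmund inequality, $P(S\ge2)\ge\frac14e^{-56\theta}\ge e^{-912\rho^2}$. When $S\ge2$ we have $|f_Q-c_QS|\ge c_Q$. This proves (10).

It follows that $\|\sigma_Q\|^2e^{-1024\rho^2}\le e^{-2^k}\Delta_k(Q)$. By (9), the sum of the left side over $Q\subseteq T$ is at most $c_T^2\sum_{k\ge1}ke^{-2^k}\le c_T^2$. Hence $\sigma/32$ satisfies (5). ∎

**Lemma 3.** *Let $\mu$ have range $r$ and satisfy Lemma 1(a). If $f$ is $1$-stable, then the vector $(|\operatorname{Cov}_\mu(f,\chi_v)|)_{v\in V}$ lies in $C\mathcal W$.*

**Proof.** Let $E_{v,k}$ denote expectation given the cells outside $B(v,k)$, and let $E_{v,-1}$ be the identity. Put $\chi_{v,k}=E_{v,k-1}\chi_v-E_{v,k}\chi_v$. Then $\chi_v-E\chi_v=\sum_{k\ge0}\chi_{v,k}$. The function $\chi_{v,k}$ depends only on $B(v,k+r)$ and satisfies $E_{v,k}\chi_{v,k}=0$. Lemma 1(a) gives $|\chi_{v,k}|\le Ce^{-k/C}$.

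Fix $k$. Let $I$ be a residue class of cells modulo $2k+r+1$ in both coordinates. Condition on the configuration $\omega$ outside the boxes $B(v,k)$, $v\in I$. These boxes are more than $r$ apart, so their contents $X_v$ are now independent. Each $\chi_{v,k}$ is a centered function of $X_v$ alone.

By (1), Lemma 2 applies to $f/(2k+1)^2$. Hence there is $\sigma(\omega)\in32(2k+1)^2\mathcal W$ with

$$|E[f\chi_{v,k}\mid\omega]|\le Ce^{-k/C}\sigma_v(\omega)\qquad(v\in I).$$

Average over $\omega$, then sum over the $(2k+r+1)^2$ residue classes and over $k$. The lemma follows because $\mathcal W$ is convex and closed under decreasing coordinates. ∎

The next lemma says that, when $J(L)/L$ is small, stable functions see only the part $a_L$ of the contrast.

**Lemma 4.** *For every $L>0$ and every $1$-stable $f$,*

$$|E_+f-E_{a_L}f|\le C\,J(L)/L.$$

**Proof.** Write $a=a_L$ and $J=J(L)$.

*Step 1: a cheap exceptional set.* Call a tile tight if $\sum_{v\in Q}a_v\delta_v=Lc_Q$, and let $F_0$ be the union of the tight tiles. The maximal tight tiles are disjoint, so by (7) their total cost is at most $2J/L$.

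If $w\in\mathcal W$ vanishes on $F_0$, then $(1-t)a+tLw$ is feasible in (6) for small $t>0$. Optimality gives $\langle Lw-a,\delta-a\rangle\le0$. By (7),

$$\langle w,\delta-a\rangle\le J/L.\tag{11}$$

Let $G=\{v\notin F_0:\delta_v-a_v>\eta\}$. Maximize $\sum_vy_v$ over vectors $y\ge0$ supported on $G$, subject to $\sum_{v\in Q}y_v\le c_Q$ for all tiles. Every cell of $G$ lies in a tile where equality holds. The maximal such tiles therefore cover $G$ with total cost at most $\sum_vy_v$.

Lemma 2, applied to $\frac12\sum_vy_vX_v$ with independent fair signs $X_v$, shows that $y\in64\mathcal W$. Then (11) gives $\sum_vy_v\le64J/(\eta L)$. We have thus found a family $\mathcal F$ of tiles, of total cost at most $CJ/L$, whose union $F$ contains $F_0\cup G$. Let $\tilde a$ equal $\delta$ on $F$ and $a$ elsewhere.

*Step 2: from $\tilde a$ to $\delta$.* On the segment from $\tilde a$ to $\delta$, every coordinate is within $\eta$ of $\delta_v$. By Lemma 1(d) for $\mu^+$, Lemma 3 applies to every field on this segment. Along it, the derivative of the mean of $f$ is

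$$\sum_{v\notin F}(\delta_v-a_v)\operatorname{Cov}(f,\chi_v).$$

Lemma 3 and (11) bound its absolute value by $CJ/L$. Thus $|E_+f-E_{\tilde a}f|\le CJ/L$.

*Step 3: from $a$ to $\tilde a$.* The fields $\mu_a$ and $\mu_{\tilde a}$ have the same conditional laws given the cells of $F^{+r}$. Couple these cells arbitrarily, and couple the rest by Lemma 1(a) for $\mu_{\tilde a}$. Then

$$P(X_v\ne X'_v)\le C\sum_{Q\in\mathcal F}\ \sum_{u\in Q^{+r}}e^{-|u-v|/C}.$$

A tile $Q$ with short side $s$ has area at most $s2^s$, since shapes are not exponentially thin. Put $Q^*=Q^{+Ks}$, where $K$ is a large constant integer. Then the terms belonging to $Q$, summed over $v\notin Q^*$, total at most one. So the expected number of disagreements outside $\bigcup_QQ^*$ is at most $|\mathcal F|$.

A single cell costs no more than any tile, and $Q^*$ is covered by $(2K+1)^2$ translates of $Q$. Therefore

$$|E_af-E_{\tilde a}f|\le E\,d(X,X')\le C\sum_{Q\in\mathcal F}c_Q\le CJ/L.\qquad∎$$

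**Theorem 1.** *Under the assumptions of Sections 2.2 and 2.4, there is $\kappa=\kappa(r,\gamma,\beta)>0$ such that, if $L\ge5$ and $J(L)<\kappa L$, then $R_u(b)>e^{-L}$.*

**Proof.** Suppose that $R_u(b)\le e^{-L}$. By (3), $E_-f^*\le2e^{-L}$ and $E_+f^*\ge0.98$. For small $\kappa$, Lemma 4 gives $E_{a_L}f^*\ge1/2$. On the other hand, (4), (7) and the Cauchy–Schwarz inequality give

$$E_{a_L}f^*\le e^{2C\kappa L}\sqrt{2e^{-L}}\le\sqrt2\,e^{-L/4}<1/2$$

for small $\kappa$. This is a contradiction. ∎

### 3.2. The stability of districted networks

We now build a network from any $w\in\mathcal W$. The construction also takes a parameter $\lambda\ge1$ and a vector $e\ge0$ with $\sum_{v\in Q}w_ve_v\le c_Q$ for all tiles.

Put $\rho_Q=c_Q/\|w_Q\|\ge1$ and $h_Q=\exp(-2\rho_Q^2)$, with $h_Q=0$ if $w_Q=0$. The number $h_Q$ measures the risk of saturation at $Q$. Define

$$H(v)=\sum_{R\ni v}h_R,\qquad H(Q)=\sum_{R\supsetneq Q}h_R,$$

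where the sums run over tiles. Inequality (5) controls $H(v)$ only on average, so we separate cells according to its value.

Give cell $v$ the color $\lfloor H(v)/5\rfloor$. The regions of level $i$ are the nonempty sets

$$D=\{v\in Q:\ w_v>0,\ v\text{ has color }j\},$$

where $Q$ is a tile of level $i$. For such a region put

$$n_D=j-\lfloor H(Q)/5\rfloor\ge0,\qquad t_D=\lambda2^{-n_D/4}c_Q,\qquad m_D=\sum_{v\in D}w_ve_v.$$

The neuron of $D$ clips $Z_D$ to an interval of half-width $t_D+m_D$. The centers of the intervals will be chosen in each application, from the lowest level upward.

Call $v$ **live** if $Z_D$ lies in its interval for every region $D\ni v$. The score $g$ and each $Z_D$ are nondecreasing and $w_v$-Lipschitz in $\xi_v$. If two feature vectors differ only at cells that are live for both, then $g$ changes by exactly as much as $\sum_vw_v\xi_v$.

**Lemma 5.** *(a) For any features and centers, the score $g$ is $C\lambda$-stable.*

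*(b) For every $K>0$ there is a function $q(\lambda)$, depending only on $K$ and tending to zero as $\lambda\to\infty$, such that every cell $v$ satisfies*

$$\sum_{D\ni v}2\exp\Big(-\frac{t_D^2}{K\|w_D\|^2}\Big)\le q(\lambda).$$

**Proof.** (a) The regions belonging to one tile $Q$ have distinct values of $n_D$. Their intervals therefore have total length at most

$$2c_Q\Big(\lambda\sum_{n\ge0}2^{-n/4}+1\Big)\le16\lambda c_Q.$$

Each output feeds one neuron, and clipping is $1$-Lipschitz. Hence changing all features indexed by $Q$ changes $g$ by at most $16\lambda c_Q$. Changing the array on $U$ affects only features indexed by $U^{+2r}$. Now use (1) and (2).

(b) Fix a tile $T$ and an integer $n\ge1$. Consider the tiles $Q\subseteq T$ with $n\le\rho_Q^2<n+1$, and apply (5) to each maximal one, $R$. The sum of $h_Q\|w_Q\|^2$ over these tiles is at most $e^{-n}\sum_Rc_R^2\le(n+1)e^{-n}\|w_T\|^2$. Summing over $n$ gives

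$$\sum_{v\in T}w_v^2\big(H(v)-H(T)\big)=\sum_{Q\subseteq T}h_Q\|w_Q\|^2\le2\|w_T\|^2.\tag{12}$$

We next show by induction on $n\ge0$ that, for every tile $T$,

$$\sum_{v\in T:\ H(v)-H(T)>5n}w_v^2\le2^{-n}\|w_T\|^2.\tag{13}$$

The case $n=0$ is trivial. For $n\ge1$, take the maximal tiles $R\subseteq T$ with $H(R)-H(T)>4$. By (12), they carry at most half of $\|w_T\|^2$. Since every $h_Q\le1$, they satisfy $H(R)-H(T)\le5$, and each cell counted in (13) lies in one of them. Such a cell has $H(v)-H(R)>5(n-1)$. The induction hypothesis for the tiles $R$ proves (13).

Now let $D$ be a region of the tile $Q$, and let $n=n_D$. Every $v\in D$ satisfies

$$5(n-1)<H(v)-H(Q)<5(n+1).\tag{14}$$

By (13), $\|w_D\|^2\le2^{1-n}\|w_Q\|^2$. Put $y_n=\lambda^22^{n/2}/(2K)$, and take $\lambda$ large enough that $y_0\ge2$. (For smaller $\lambda$, set $q(\lambda)=\infty$.) Since $\rho_Q\ge1$,

$$\exp\Big(-\frac{t_D^2}{K\|w_D\|^2}\Big)\le e^{-y_n\rho_Q^2}\le h_Q\,e^{2-y_n}.$$

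For fixed $v$ and $n$, consider the tiles $Q\ni v$ in which the region of $v$ has $n_D=n$. Applying (14) to the largest of them shows that their $h_Q$ sum to less than $5(n+1)$. We may therefore take $q(\lambda)=10\sum_{n\ge0}(n+1)e^{2-y_n}$. ∎

**Theorem 2.** *Under the assumptions of Sections 2.2 and 2.4, for every $L>0$ with $J(L)>0$,*

$$R_d\Big(\frac{J(L)}{CL}\,b\Big)\le e^{-J(L)/C}.$$

**Proof.** Write $J=J(L)$.

*Step 1: independent features.* Put $\gamma_1=\gamma^{(2r+1)^2}$ and $e_v=\gamma_1\delta_v/4$. Given the cells outside $B(v,r)$, let $p^-$ and $p^+$ be the conditional laws of this box under the two classes. They give every pattern probability at least $\gamma_1$.

A change in $\ell$ at $v$ depends only on $B(v,r)$. So, whatever the outside cells are, there are two patterns at which $\log(p^+/p^-)$ differs by $\delta_v$. One of them, $\pi$, has $|\log(p^+(\pi)/p^-(\pi))|\ge\delta_v/2$, and hence $|p^+(\pi)-p^-(\pi)|\ge2e_v$. In particular, $e_v\le1/2$. Choose $\pi$ as a function of $(p^-,p^+)$, and set

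$$\phi_v(x)=e_v\,\frac{\mathbf 1[x_{B(v,r)}=\pi]-p^-(\pi)}{p^+(\pi)-p^-(\pi)},$$

with $\phi_v=0$ if $\delta_v=0$. Then $|\phi_v|\le1$, and $\phi_v$ depends only on $B(v,2r)$. Its conditional mean is $0$ under $\mu^-$ and $e_v$ under $\mu^+$.

Take independent uniform numbers $\tau_v\in[-1,1]$. Let $\xi_v=1$ if $\phi_v>\tau_v$, and $\xi_v=-1$ otherwise. Let $I$ be a residue class modulo $3r+1$ in both coordinates. Given the cells outside the boxes $B(v,r)$, $v\in I$, the signs $\xi_v$, $v\in I$, are independent. Their means are $0$ under $\mu^-$ and $e_v$ under $\mu^+$. These means do not depend on the conditioning, so the signs are also independent unconditionally.

Let $w$ equal $a_L/L$ on $I$ and zero elsewhere, and put $M=\langle w,e\rangle$. By (7) and $a_L\le\delta$, we can choose $I$ so that

$$M\ge J/(CL),\qquad\|w\|^2\le CM/L.\tag{15}$$

*Step 2: separation of the means.* Build the network from $w$ and $e$. For $t\in[0,1]$, let $P_t$ be the law of independent signs with means $te_v$. Center each interval at the $P_0$-mean of $Z_D$. The $P_t$-mean of $Z_D$ is then within $m_D$ of the center.

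By the bounded differences inequality (McDiarmid, 1989), $Z_D$ deviates from its mean by more than $t_D$ with probability at most $2\exp(-t_D^2/(2\|w_D\|^2))$. By Lemma 5(b), we can fix an absolute constant $\lambda$ for which each cell is live with $P_t$-probability at least $7/8$, for every $t$.

Each value of $\xi_v$ has probability at least $1/4$. So, with probability at least $1/2$ over the other signs, $v$ is live for both values. Using also the monotonicity of $g$, we obtain

$$\frac{d}{dt}E_{P_t}g=\sum_{v\in I}\frac{e_v}2\,E_{P_t}\big[g|_{\xi_v=1}-g|_{\xi_v=-1}\big]\ge\frac M2.$$

*Step 3: noise.* Put the threshold midway between $E_{P_0}g$ and $E_{P_1}g$. By Lemma 5(a) and (15), noise of budget $bJ/(CL)$ moves $g$ by at most $M/8$ when $C$ is large. An error therefore requires the clean score to deviate from its mean by at least $M/8$ toward the threshold. By bounded differences and (15), this has probability at most

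$$\exp\big(-M^2/(128\|w\|^2)\big)\le e^{-J/C}.$$

This bound is an average over the $\tau_v$. Fixing them suitably gives a deterministic districted network with the same bound. ∎

### 3.3. Districted networks against the best classifier

Theorems 1 and 2 match up to constants in the error exponent. To match the error itself, we approximate a likelihood ratio by a districted score.

**Lemma 6.** *For every $\zeta>0$ there is $K_\zeta\ge1$, depending only on $\zeta,r,\gamma,\beta$, with the following property. For every $a\in L\mathcal W$, some $K_\zeta L$-stable districted score $g$ satisfies*

$$\operatorname{Var}_{\mu^-}\Big(g-\sum_va_v\chi_v\Big)\le\zeta\|a\|^2.$$

**Proof.** By scaling weights and intervals, we may assume $L=1$. Use the construction with $w=a$, $e=0$ and $\xi_v=\chi_v$. Center each interval at $E_-Z_D$.

We have $\sum_u(\operatorname{osc}_uZ_D)^2\le C\|w_D\|^2$. By Lemmas 1(b) and 5(b), each cell fails to be live with $\mu^-$-probability at most $q(\lambda)$.

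Put $F=g-\sum_vw_v\chi_v$. Draw $X$ from $\mu^-$, and obtain $X'$ by resampling $B(z,k_0)$. Then $X'$ also has law $\mu^-$, and

$$|F(X)-F(X')|\le4\sum_{v\in B(z,k_0+r)}w_v.$$

The difference vanishes if all cells of $B(z,k_0+r)$ are live for both arrays. That fails with probability at most $Cq(\lambda)$. Lemma 1(c) now gives $\operatorname{Var}F\le Cq(\lambda)\|w\|^2$. Take $\lambda$ large and apply Lemma 5(a). ∎

**Theorem 3.** *Let $\mu^-$ and $\mu^+$ satisfy the Basic Assumption, and let the block shapes be nested and not exponentially thin. Then, for all grids, prices and budgets $b>0$:*

*(1) $R_d(b/C)\le R_u(b)^{1/C}$, where $C$ depends only on $r,\gamma,\beta$.*

*(2) For every $\varepsilon>0$, $\;R_d(b/C_\varepsilon)\le R_u(b)+\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon,r,\gamma,\beta$.*

**Proof.** (1) Full support implies $R_u(b)>0$. Put $L=\log(1/R_u(b))$. If $L\ge5$, Theorem 1 gives $J(L)\ge\kappa L$, and Theorem 2 gives the result. If $L<5$, a constant answer has error $1/2\le R_u(b)^{1/8}$.

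(2) Let $\varepsilon<1/2$. It suffices to obtain error $R_u(b)+C\varepsilon$. We choose the following numbers in order, each depending only on $\varepsilon,r,\gamma,\beta$.

* Take $M\ge1$ so that the error bound of Theorem 2 is at most $\varepsilon$ whenever $J(L)\ge M$.
* Take $\Lambda\ge1$ to bound the right side of (4) whenever $\|a\|^2\le2M$.
* Take $\zeta>0$ with $\Lambda\sqrt{2\zeta M}\le\varepsilon^2$, and put $K=K_\zeta$.
* Put $n=\lceil M\Lambda^2/\varepsilon^2\rceil$, and $L_j=(KM/\varepsilon^2)^j$ for $0\le j\le n$.

If $J(L_n)\ge M$, Theorem 2 gives error at most $\varepsilon$ at budget $b/(CL_n)$, and we are done. Otherwise some $j<n$ satisfies

$$J(L_{j+1})-J(L_j)\le\varepsilon^2/\Lambda^2.$$

Put $a=a_{L_j}$ and $a'=a_{L_{j+1}}$. By (7), both have squared norm at most $2M$. The vector $a$ is feasible at $L_{j+1}$, so strong concavity of (6) gives $\|a-a'\|^2\le2\varepsilon^2/\Lambda^2$.

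*Step 1: replace $\mu^+$ by $\mu_a$.* Let $f$ take values in $[0,1]$, and put $S=\sum_v(a'_v-a_v)\chi_v$. On the segment from $a$ to $a'$, the derivative of the mean of $f$ is $\operatorname{Cov}(f,S)$. By (4) and Lemma 1(b),

$$|\operatorname{Cov}(f,S)|\le E|S-E_-S|\le\Lambda\sqrt{\operatorname{Var}_{\mu^-}S}\le C\varepsilon.$$

If $f$ is also $(KL_j/\varepsilon)$-stable, Lemma 4 at $L_{j+1}$ then gives

$$|E_+f-E_af|\le C\varepsilon+C\,\frac{KL_j}{\varepsilon}\cdot\frac M{L_{j+1}}\le C\varepsilon.\tag{16}$$

*Step 2: solve the replaced problem.* Let $A=\log(\mu_a/\mu^-)$. Lemma 6, with a suitable bias, gives a $KL_j$-stable districted score $g$ with $E_-(g-A)^2\le2\zeta M$. By the choice of $\zeta$, the mean of $|g-A|$ is at most $\varepsilon^2$ under both $\mu^-$ and $\mu_a$.

Let $\psi$ be the distribution function of the uniform law on $[-\varepsilon,\varepsilon]$. For any $f$ with values in $[0,1]$,

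$$2\operatorname{err}(f;\mu_a)=1+E_-[(1-e^A)f].$$

The product $(1-e^A)(\psi(A)-f^*)$ is nonpositive where $|A|\ge\varepsilon$, and at most $2\varepsilon$ elsewhere. Since $\psi$ is $1/(2\varepsilon)$-Lipschitz, it follows that

$$\operatorname{err}(\psi(g);\mu_a)\le\operatorname{err}(f^*;\mu_a)+2\varepsilon.$$

Both $\psi(g)$ and $f^*$ satisfy (16). Together with (3), this gives

$$\operatorname{err}(\psi(g);\mu^+)\le R_u(b)+C\varepsilon.$$

*Step 3: choose the threshold.* Noise of budget $b\varepsilon^2/(KL_n)$ moves $g$ by at most $\varepsilon^2$. Draw the threshold uniformly from $[-\varepsilon,\varepsilon]$. For a given array, noise can produce the answer "$+$" with probability at most $\psi(g)+\varepsilon/2$. It can produce the answer "$-$" with probability at most $1-\psi(g)+\varepsilon/2$. Some fixed threshold therefore has error at most $R_u(b)+C\varepsilon$. ∎

### 3.4. Conclusions

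Within this model, no architecture tolerates more than a constant multiple of the noise that a districted network tolerates at nearly the same accuracy. By Theorems 1 and 2, the two fields affect the achievable stability only through their contrasts $\delta_v$, up to constants in the budget and the exponent.

The result extends to $k$ labels whose fields all satisfy the Basic Assumption. Suppose that some classifier has error at most $R$ on each class at budget $b$. Apply Theorem 3(1) to every pair of labels, and output the label that wins all its contests, if there is one. At budget $b/C$, the error on each class is at most $2(k-1)R^{1/C}$.

Theorem 3 is a constant-factor form of the conjecture of Chen et al. (2010). It does not say that their two-level majority network is always optimal. Our network uses clipped sums and depends on the class distributions, the prices and the budget. The constants obtained are large.

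### 3.5. Conjecture

We conjecture that Theorem 3 fails if the number of levels is bounded independently of $N$, even for independent cells and square blocks. We have not proved this.

## 4. Examples

### 4.1. Images and sequences

**Images.** Let each class be a nearest-neighbor ferromagnetic Ising model. Its couplings lie in $[0,J_0]$, where $J_0$ is below the critical coupling of the square lattice, and its external fields are uniformly bounded. Couplings and fields may vary with the position and the class. Condition (A1) is immediate.

For (A2), use the monotone coupling. Ding, Song, and Sun (2023) proved that the effect of flipping a pinned spin on the mean of another spin is largest in zero external field. Hence $P(X_v\ne X'_v)$ is at most the zero-field correlation of $u$ and $v$. By Griffiths' inequality, this is at most the correlation at constant coupling $J_0$, which decays exponentially (Aizenman, Barsky, & Fernández, 1987). Theorem 3 thus applies at every temperature above the critical one.

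**Sequences.** On a grid with one row, (A1) implies (A2). Working outward from $u$, each stretch of $r$ cells can be made to agree with probability at least $\gamma^r$. Beyond such a stretch the two arrays can be kept equal. Theorem 3 therefore covers inhomogeneous Markov chains of fixed order with transition probabilities bounded below. Square blocks meet the row in intervals, so the noise may overwrite substrings of all lengths.

### 4.2. The voting model

Let the cells be independent signs with mean $\theta$ in one class and $-\theta$ in the other, where $0<\theta\le1/2$. Then $\delta_v\asymp\theta$. Take a square grid and one square block shape of area $A$ and price one, both with power-of-two sides. Let $2\le b\le N/A$.

There are two levels, with tile costs $1/b$ and $1$. Up to a constant factor, (5) reduces to the bounds $\|w_Q\|\le c_Q$. By symmetry, the maximizer of (6) is a constant vector. For $\theta^2N\ge L\ge1$ we obtain

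$$\frac{J(L)}L\asymp\min\Big\{1,\ \frac{\theta N}{b\sqrt A},\ \frac N{bA}\Big\}.$$

At a fixed small error and for large $\theta^2N$, the best classifier therefore tolerates on the order of $N\min\{\theta/\sqrt A,\,1/A\}$ blocks. The popular vote has a margin of about $\theta N$, so on the order of $1+\theta N/A$ blocks overturn it.

## 5. Further work and open problems

The thinness condition is used only in Step 3 of Lemma 4. For independent cells it can be dropped, because the two fields in that step can then be coupled to agree outside $F$. Nestedness is used throughout. We do not know whether a constant-factor theorem holds for crossing shapes, such as horizontal and vertical strips used together.

Fields with long-range order also lie outside our analysis. It would be useful to know whether Theorem 3 fails at the phase transition. Finally, our networks are built from known distributions. The number of examples needed to train them, and whether the regions can be trained separately, remain open.
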